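\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Je}{J_{\mathrm{eff}}}
\newcommand{\Jc}{J_{cs}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{flushleft}
{\Large\bf Rate-driven versus linearized adaptation: slow population bursts in the mean-field theory of strongly coupled random networks}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

In randomly connected rate networks, slow adaptation has been found not to pass its time constant on to the collective activity. That conclusion was reached after replacing the firing rate that drives adaptation by its linearization. Here we ask whether the replacement matters. We study the time-dependent mean-field equations of excitatory-inhibitory networks with fixed in-degree, saturating threshold-linear units, a positive constant drive and nonzero noise, started at the homogeneous fixed point. We assume that the mean coupling is less than one, so that the population mode is linearly stable, and that the spread of the couplings exceeds an explicit bound, equal to $2$ in a balanced network. For sufficiently strong rate-driven adaptation and sufficiently weak noise, we prove that the population alternates between bursts and near-silence. Both phases last a time of the order of the adaptation time constant, and any prescribed number of cycles occurs once this time constant is large enough. In balanced or inhibition-dominated networks, slow linearized adaptation produces no such silences, although the two models share their fixed point and its Jacobian. Neither does rate-driven adaptation in these networks, on the same time horizon, if the spread is below $1.71$. The main tool is a proof that, for any positive noise and slow adaptation, single-neuron fluctuations decorrelate even when the network is not stationary. The slow timescale is therefore collective: it is carried by the population rate, and not by the deviations of individual neurons from it.

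\section*{Introduction}

Adaptation currents are much slower than the neuronal membrane, which makes them a natural candidate for the origin of slow cortical activity. Beiran and Ostojic \cite{BO} tested this idea by adding adaptation to random rate networks \cite{SCS,MO}. They examined the fluctuating regime in networks whose population-averaged mode is stable. There the width of the autocorrelation function grows with a synaptic time constant, but saturates as adaptation is made slower. Muscinelli, Gerstner and Schwalger \cite{MGS} developed a stationary theory for a closely related model, in which a correlation time that gives more weight to long lags does grow with the adaptation time constant.

In both studies the adaptation variable is a linear filter of the input current. Spike-frequency adaptation is instead driven by the firing rate \cite{BH}. The Methods of \cite{BO} start from the rate-driven equation, and then linearize it to make the analysis tractable. The step is exact near the fixed point, so that no linear stability calculation can tell the two models apart. Whether they agree in the strongly fluctuating regime has, to our knowledge, not been examined.

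Earlier work gives reasons to doubt it. Slow negative feedback produces population bursts in networks with strong recurrent excitation \cite{vVH,Gigante}. In inhibition-dominated networks of spiking neurons, input fluctuations can by themselves sustain an active state that coexists with silence \cite{Kriener}. Closest to the present study, Tartaglia and Brunel \cite{TB} combined mean-field analysis with simulations to obtain up and down states in inhibition-dominated integrate-and-fire networks with adaptation. In rate networks without adaptation, Mastrogiuseppe and Ostojic \cite{MO} identified a strong-coupling regime in which only saturation limits the fluctuations, and Paz\'o \cite{Pazo} found chaos coexisting with a stable rest state. These results suggest a mechanism, but they do not determine the dynamics of the rate network. Its mean-field state is a two-time covariance that is not known to relax to a stationary solution. Rate-driven adaptation moreover makes the currents non-Gaussian, and gives every neuron its own slow variable.

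In this study we analyze the time-dependent mean-field equations directly, with no quasi-stationary approximation. We first prove that slow adaptation variables remain nearly equal across neurons. We then give an explicit condition on the connectivity under which strong, slow adaptation and weak noise lead to population bursts. Finally we show that, without net excitation, linearizing the adaptation removes the silences that separate the bursts.

\section*{Results}

We use the network of \cite{BO}. Time is measured in units of the membrane time constant. Currents are measured from the activation threshold, in units of the maximal firing rate. The transfer function is then $\phi(x)=\min(x^+,1)$, where $x^\pm=\max(\pm x,0)$, and
\begin{equation}\label{net}
dx_i=\Big(-x_i+I+\sum_{j=1}^N J_{ij}\phi(x_j)-g_ww_i\Big)dt+\sqrt2\,\nu\,dB_i .
\end{equation}
The $B_i$ are independent Brownian motions and $\nu>0$ is the noise level. The drive $I>0$ corresponds to the negative threshold used in \cite{BO}. Adaptation has strength $g_w>0$ and follows one of two laws:
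\begin{align}
\tau_w\dot w_i&=-w_i+\phi(x_i)&&\text{(rate-driven)},\label{rate}\\
\tau_w\dot w_i&=-w_i+x_i&&\text{(linearized)}.\label{lin}
\end{align}

Each neuron has $C_E$ excitatory inputs of weight $J_E$ and $C_I$ inhibitory inputs of weight $-J_I$. They are drawn uniformly, and independently for different neurons, from two populations with sizes proportional to $N$. The mean coupling, the spread of the couplings and the net inhibition are
\begin{equation}
\Je=C_EJ_E-C_IJ_I,\qquad \Jc=\sqrt{C_EJ_E^2+C_IJ_I^2},\qquad k=\Je^-.
\end{equation}
We call a network balanced if $\Je=0$. Throughout, we assume that $\Je<1$ and that
\begin{equation}
x_0=\frac{I}{1+g_w-\Je}<1 .
\end{equation}
Without noise, both models have the fixed point $x_i=w_i=x_0$, with the same Jacobian. On homogeneous perturbations this Jacobian has trace $\Je-1-1/\tau_w<0$ and determinant $(1+g_w-\Je)/\tau_w>0$, so the population mode is stable. We start the network at this point, up to the stationary noise of an isolated membrane: $w_i(0)=x_0$, and the $x_i(0)$ are independent Gaussian variables of mean $x_0$ and variance $\nu^2$.

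Dynamical mean field theory (DMFT) describes a single representative neuron $(x,w)$. The sum in Eq~\eqref{net} is replaced by $\Je r(t)+\eta(t)$, where $\eta$ is a centered Gaussian process, independent of the noise and of the initial state, and
\begin{equation}\label{dmft}
r(t)=\E\,\phi(x(t)),\qquad \E\,\eta(t)\eta(s)=\Jc^2\Cov\big(\phi(x(t)),\phi(x(s))\big).
\end{equation}
We measure the population activity by the mean rate smoothed over one membrane time constant,
\begin{equation}\label{pdef}
\dot p=-p+r,\qquad p(0)=x_0 .
\end{equation}
The three theorems below concern this mean-field process. All proofs are given in \textit{Methods}.

\subsection*{Single units: fluctuations stay fast}

A slow timescale could arise if some neurons remained more active than others for long periods, and so accumulated more adaptation. Our first result excludes this at every coupling strength.

\begin{theorem}\label{avg}
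Consider rate-driven adaptation. Fix $S>0$ and all parameters except $\tau_w$, with $\nu>0$. Then
\[
\lim_{\tau_w\to\infty}\ \sup_{0\le t\le S\tau_w}\Var w(t)=0 .
\]
Moreover, there are $M',c'>0$, depending only on $\Jc$ and $\nu$, such that for every lag $L\ge 0$
\[
\limsup_{\tau_w\to\infty}\ \sup_{\substack{0\le s,t\le S\tau_w\\ |t-s|\ge L}}\big|\Cov(x(t),x(s))\big|\le M'e^{-c'\sqrt L}.
\]
\end{theorem}

No stationarity is assumed: the mean and variance of the current can change by a large amount during this time. Slow adaptation thus acts through one variable, the effective drive
\begin{equation}
b(t)=I-g_w\,\E\,w(t).
\end{equation}

\subsection*{Population activity: bursts on the adaptation timescale}

Let $\Phi$ be the standard normal distribution function. Our main result applies when
\begin{equation}\label{cond}
\Jc\;\Phi\!\left(-\sqrt\pi\,\frac{k}{\Jc}\right)>1 .
\end{equation}

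\begin{theorem}\label{burst}
Consider rate-driven adaptation, with $I>0$, $\Je<1$ and condition \eqref{cond}. There are positive constants $p_0,g_0,c_-,c_+$, depending only on $I$, $\Je$ and $\Jc$, with the following property. Fix $g_w\ge g_0$ and $0<\varepsilon<p_0$, and then fix any sufficiently small $\nu>0$. For every integer $n\ge1$ and all sufficiently large $\tau_w$, there are successive time intervals $\mathcal A_1,\mathcal S_1,\dots,\mathcal A_n,\mathcal S_n$ such that
\begin{align}
p&\ge p_0\ \text{ on }\mathcal A_j, & c_-\,\tau_w/g_w&\le|\mathcal A_j|\le c_+\,\tau_w/g_w,\\
p&\le\varepsilon\ \text{ on }\mathcal S_j, & c_-\,\tau_w&\le|\mathcal S_j|\le c_+\,\tau_w .
\end{align}
The delay before $\mathcal A_1$ and the gaps between consecutive intervals are bounded by a constant independent of $\tau_w$ and $n$.
\end{theorem}

For balanced and weakly excitatory networks, condition \eqref{cond} reads $\Jc>2$. For any fixed ratio $k/\Jc$, it holds once the weights are scaled up enough. The connectivity used in \cite{BO} has $k/\Jc\approx0.098$, and for this ratio $\Jc\ge2.33$ suffices. No parameter has to be tuned to a bifurcation.

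The positive feedback behind the bursts acts on the variance of the currents. Suppose that the mean current of a balanced network is at threshold. Half of the neurons are then in the linear range of $\phi$, so that differences between neurons are fed back with a gain of at least about $\Jc/2$. If $\Jc>2$ they grow until saturation matters. Since rates cannot be negative, large differences imply a large mean rate, and adaptation builds up. The fluctuations persist while $b$ falls a finite distance below threshold, and collapse at some value $b=-B$. The network then stays silent until $b$ has recovered almost to zero. The proof shows that this takes a time $\tau_w[\log(1+B/I)+O(\sqrt\nu)]$ for large $\tau_w$, where $B$ lies between two positive constants.

\subsection*{Linearized adaptation and moderate coupling: no silences}

Without net excitation, the silences of Theorem~\ref{burst} require both rate-driven adaptation and strong coupling. Define
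\begin{equation}
J_*=\Big(\frac12-\frac1{2\pi}\Big)^{-1/2}\approx1.713 .
\end{equation}

\begin{theorem}\label{none}
Let $\Je\le0$.

\emph{(a)} Consider linearized adaptation with $I\le1+g_w$ and $(\tau_w-1)^2\ge4g_w\tau_w$, the latter being true for all large $\tau_w$. For every $\Jc$ and $\nu$,
\[
p(t)\ge\frac{I}{(1+g_w)(2+k)}\qquad\text{for all }t\ge0 .
\]

\emph{(b)} Consider rate-driven adaptation with $\Jc<J_*$. There are $p_1,\nu_1>0$, depending only on $I,\Je,\Jc,g_w$, such that for $0<\nu\le\nu_1$, every $S>0$ and all sufficiently large $\tau_w$, we have $p\ge p_1$ on $[0,S\tau_w]$.
\end{theorem}

These lower bounds do not depend on the noise, whereas the level $\varepsilon$ in Theorem~\ref{burst} can be made arbitrarily small. The difference between the two models is clearest in a balanced network. There the fluctuations raise the mean rate, but have no direct effect on the mean current. The mean of the linearized adaptation variable responds only to the mean current, so $b$ stays exactly constant and the slow feedback loop is cut.

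\subsection*{Finite networks}

The mean-field statements carry over to large networks with many weak synapses. Let $p_N$ be defined by Eq~\eqref{pdef} with $r$ replaced by $N^{-1}\sum_i\phi(x_i)$.

\begin{proposition}\label{finite}
Fix $T,I,g_w,\tau_w,\nu$ and either adaptation law. Let first $N\to\infty$, and then $J_E,J_I\to0$ along architectures with fixed $\Je$ and $\Jc$. Then $\sup_{t\le T}|p_N(t)-p(t)|\to0$ in probability.
\end{proposition}

In particular, such networks display the $n$ cycles of Theorem~\ref{burst}, up to an arbitrarily small error in $p_N$, with probability tending to one.

\section*{Discussion}

We compared two models of adaptation that have the same linear stability diagram. At strong coupling, strong and slow adaptation, and weak noise, they behave differently. With rate-driven adaptation the population activity inherits the adaptation time constant, even if the mean recurrent input is inhibitory at all times. Stability of the population mode at the fixed point is therefore not enough to justify a stationary mean-field description.

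This does not contradict the calculations of \cite{BO}, which concern the linearized model. Theorem~\ref{avg} in fact extends their conclusion about single-neuron fluctuations to the rate-driven model. The couplings $\Jc=1.2$ and $1.3$ used for their autocorrelation functions also lie in the range of Theorem~\ref{none}(b). What does not extend to strong coupling is the conclusion about macroscopic activity. The cycle that appears there is the rate-network counterpart of the fluctuation-driven up and down states of \cite{TB}. Here it is derived from the full two-time equations, under an explicit condition on the connectivity.

Our results have several limits. The constant $g_0$ given by the proof is large, and we have neither optimized it nor estimated it by simulation. The noise must be positive, because it is what gives us decorrelation. We follow the network from its fixed point through any finite number of cycles, but we do not prove that the alternation is periodic, or that it lasts forever at fixed $\tau_w$.

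For balanced networks, the theorems leave open the range $J_*\le\Jc\le2$. We conjecture that bursting becomes possible at the coupling where the stationary fluctuations of an unsaturated network diverge \cite{MO}. For $\Je=0$ that coupling is $(5/8-1/\pi)^{-1/2}\approx1.81$.

\section*{Methods}

We abbreviate $J=\Jc$, $g=g_w$, $\tau=\tau_w$ and $\chi=k/J$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. The letter $M$ denotes constants that depend only on $J$ and $\nu$, and may change from line to line.

We use two standard facts about Gaussian variables. The first is Price's formula \cite{Price}. If $X,X'$ are jointly Gaussian with fixed means and variances, the derivative of $\Cov(\phi(X),\phi(X'))$ with respect to $\Cov(X,X')$ is $\Prob(0<X<1,\,0<X'<1)$.

The second concerns the Wiener chaos (Hermite) expansion \cite{Janson,KR}. The \emph{cosine} between two subspaces is the supremum of $|\langle z,z'\rangle|$ over their unit vectors. If two closed subspaces of a Gaussian Hilbert space have cosine $\varrho$, their chaoses of order $j$ have cosine at most $\varrho^j$. Chaoses of different orders are orthogonal.

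\subsection*{The mean-field process}

\paragraph{Construction.}
Let $\mathcal N$ be the Gaussian Hilbert space of a two-sided Brownian motion $B$, and let $y_{\rm ou}(t)=\sqrt2\nu\int_{-\infty}^te^{-(t-s)}dB(s)$. We take $x(0)=x_0+y_{\rm ou}(0)$. Let $\mathcal E$ be an independent, separable, infinite-dimensional Gaussian space, and $\mathcal H=\mathcal N\oplus\mathcal E$. The centered square-integrable functions of $\mathcal H$ form the separable space $\mathcal H\oplus\mathcal Q$, where $\mathcal Q$ is the sum of the chaoses of order at least two. Fix a linear isometry
\[
U:\mathcal H\oplus\mathcal Q\to\mathcal E .
\]
Eq~\eqref{dmft} is then satisfied if
\begin{equation}\label{U}
\eta(t)=JU\tilde\phi(t),\qquad\tilde\phi(t)=\phi(x(t))-r(t).
\end{equation}

For a given noise path, let $\mathcal Rh$ be the firing rate of a neuron with recurrent input $h\in L^2[0,T]$. By Gronwall's inequality,
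\begin{equation}\label{lip}
|\mathcal Rh-\mathcal Rh'|^2(t)\le C_T\int_0^t|h-h'|^2 .
\end{equation}
Hence the iteration $\rho^0=0$, $\rho^{j+1}=\mathcal R\big(\Je\E\rho^j+JU(\rho^j-\E\rho^j)\big)$ converges to a unique fixed point. The laws of the iterates do not depend on $U$. Any solution of Eq~\eqref{dmft} has the form \eqref{U} on an enlarged probability space, because the isometry $\tilde\phi(t)\mapsto\eta(t)/J$ can be extended. The mean-field process therefore exists and is unique in law.

\paragraph{Proof of Proposition~\ref{finite}.}
Iterate $\rho_i^0=0$, $\rho_i^{j+1}=\mathcal R(\sum_lJ_{il}\rho_l^j)$ in the network. At fixed in-degrees, Eq~\eqref{lip} shows that the iterates converge to the true rates, uniformly in $i$, $N$ and $t\le T$. As $N\to\infty$, the depth-$j$ presynaptic neighborhoods of two given neurons are disjoint trees with probability tending to one. The population average of $\rho_i^j$ therefore converges to the expectation of the $j$-th iterate on the tree.

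On the tree, the inputs of a neuron are independent and identically distributed, so
\[
\E|\rho^{j+1}-\rho^j|^2(t)\le C_T(J^2+\Je^2)\int_0^t\E|\rho^j-\rho^{j-1}|^2 .
\]
The tree iteration thus converges uniformly over the architectures, and it suffices to let $J_E,J_I\to0$ at fixed $j$. Suppose that $\rho^j$ converges in law in $L^2[0,T]$ to the mean-field iterate. Rates are bounded, so its mean converges and its covariance operator converges in trace norm. The centered input is a sum of independent, uniformly small terms. By the central limit theorem it converges to the Gaussian input of the mean-field iteration, with tightness supplied by the trace-norm convergence. Continuity of $\mathcal R$ gives the convergence of $\rho^{j+1}$. Finally, $\sup_{t\le T}|p_N-p|$ is at most the $L^2[0,T]$ distance between the mean rates. \qed

\paragraph{Decomposition of the current.}
Unless stated otherwise, adaptation is from now on rate-driven. Write $x=\mu+y+v$, where $\mu=\E x$ and
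\[
y(t)=y_{\rm ou}(t)+\int_0^te^{-(t-s)}\eta(s)\,ds,\qquad v(t)=-g\int_0^te^{-(t-s)}(w-\E w)(s)\,ds .
\]
The process $y$ is centered and Gaussian. The remainder satisfies
\[
\|v(t)\|\le\delta(t):=g\sup_{0\le s\le t}\|w(s)-\E w(s)\| .
\]
Since $r$ and $\E w$ lie in $[0,1]$, the means obey
\begin{equation}\label{means}
\dot\mu=-\mu+b+\Je r,\qquad\tau\dot b=I-b-gr,\qquad|\dot b|\le g/\tau .
\end{equation}
The difference $d=\mu-b-\Je p$ vanishes at time zero and satisfies $\dot d=-d-\dot b$. Therefore
\begin{equation}\label{slave}
|\mu-b-\Je p|\le g/\tau .
\end{equation}

Let $\Delta(t,s)=\langle y(t),y(s)\rangle$, $\sigma(t)^2=\Delta(t,t)$ and $K(t,s)=\langle\tilde\phi(t),\tilde\phi(s)\rangle$. Then
\begin{equation}\label{Delta}
\Delta(t,s)=\nu^2e^{-|t-s|}+J^2\int_0^t\!\!\int_0^se^{-(t-t')-(s-s')}K(t',s')\,ds'dt' .
\end{equation}
The variance of a variable in $[0,1]$ is at most $1/4$ and at most its mean. Applying this to $\int_0^te^{-(t-s)}\phi(x(s))ds$ gives
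\begin{equation}\label{sig}
\nu\le\sigma\le\nu+J/2,\qquad\sigma^2\le\nu^2+J^2p .
\end{equation}

Let $r^\circ$ and $K^\circ$ be the mean and covariance of $\phi(\mu+y)$. Up to time $T$ they differ from $r$ and $K$ by at most $\delta(T)$. The chaos expansion of $\phi(\mu+y)$ gives
\begin{equation}\label{chaos}
\tilde\phi=ay+q+\epsilon,\qquad a(t)=\Prob\big(0<\mu(t)+y(t)<1\big),\qquad\|\epsilon(t)\|\le\delta(t),
\end{equation}
where $q$ is the projection of $\phi(\mu+y)$ on $\mathcal Q$. It satisfies
\begin{equation}\label{qq}
\|q(t)\|\le\frac12,\qquad|\langle q(t),q(s)\rangle|\le\frac{\Delta(t,s)^2}{4\nu^4}.
\end{equation}
For $t<0$ we set $a=q=\epsilon=0$ and $y=y_{\rm ou}$.

\subsection*{Decorrelation without stationarity}

\paragraph{Splitting off the linear feedback.}
By Eqs~\eqref{U} and \eqref{chaos},
\[
dy=(-1+JaU)y\,dt+dZ+JU\epsilon\,dt,\qquad dZ:=\sqrt2\,\nu\,dB+JUq\,dt .
\]
Put $A(t,s)=J\int_s^ta$. The propagator of the linear part is the operator $G(t,s)=e^{-(t-s)}\exp(A(t,s)U)$ on $\mathcal H$, of norm at most $e^{A(t,s)-(t-s)}$. Thus
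\begin{equation}\label{duh}
y(t)=y_*(t)+J\int_{-\infty}^tG(t,s)U\epsilon(s)\,ds,\qquad y_*(t)=\sum_{j\ge0}U^j\int_{-\infty}^te^{-(t-s)}\frac{A(t,s)^j}{j!}\,dZ(s).
\end{equation}
The increments of $Z$ lie in $\mathcal W=\mathcal N\oplus U\mathcal Q$. This subspace of $\mathcal H$ is orthogonal to $U\mathcal H$, so the spaces $U^j\mathcal W$, $j\ge0$, are mutually orthogonal. This orthogonality brings in the function
\begin{equation}\label{Psi}
\Psi(A)=\sum_{j\ge0}\frac{A^{2j}}{j!^2},\qquad\Psi(A)\ge\Big(1+\frac{A^2}2\Big)^2,\qquad\Psi(A)\ge\frac{c_0\,e^{2A}}{\sqrt{1+A}}\qquad(A\ge0).
\end{equation}
It is the modified Bessel function of order zero at $2A$, familiar from linear random networks \cite{CM}. The first bound keeps three terms of the series. The second, with an absolute constant $c_0>0$, follows from the usual Bessel asymptotics.

We first show that the linear feedback must be stable on average, since it would otherwise amplify the noise beyond the bound \eqref{sig}. The step from an integral bound to exponential decay is in the manner of Datko \cite{Datko}.

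\begin{lemma}\label{gain}
There are $\delta_1,c>0$, depending only on $J$ and $\nu$, such that $\delta(T)\le\delta_1$ implies
\[
e^{A(t,s)-(t-s)}\le Me^{-c(t-s)},\qquad\|y(t)-y_*(t)\|\le M\delta(T)\qquad(s\le t\le T).
\]
\end{lemma}

\begin{proof}
Let $F(t,s)=A(t,s)-(t-s)$. Choose $L\ge1$ so large that
\begin{equation}\label{L}
2\nu^2c_0e^{-2}\frac{L}{\sqrt{1+JL}}>(\nu+J/2+1)^2 .
\end{equation}
Call $t$ \emph{good} if $F(t,s)\le-1$ for some $s\in[t-L,t]$. Such an $s$ satisfies $s\le t-1$. Every $t\le0$ is good.

Suppose that all times up to $t_0$ are good. The function $F$ is additive over adjacent intervals. Stepping backwards from $t$ until within distance $L$ of $s$ gives
\begin{equation}\label{chain}
F(t,s)\le JL+1-(t-s)/L\qquad(s\le t\le t_0).
\end{equation}
For $t\le\min(t_0+1,T)$ the same bound holds with $J+1$ added on the right. The term containing $\epsilon$ in Eq~\eqref{duh} then has norm at most $1$, provided that $\delta_1=(JLe^{JL+J+2})^{-1}$. Projecting $y_*(t)$ on $\bigoplus_jU^j\mathcal N$ and using Eq~\eqref{sig}, we obtain
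\[
2\nu^2\int_{-\infty}^te^{-2(t-s)}\Psi(A(t,s))\,ds\le(\nu+J/2+1)^2 .
\]
If $t$ were not good, Eq~\eqref{Psi} would bound the left side below by the left side of Eq~\eqref{L}, a contradiction. By induction all $t\le T$ are good. Eq~\eqref{chain} gives the first claim with $c=1/L$, and Eq~\eqref{duh} gives the second.
\end{proof}

\paragraph{Decay of correlations.}
By Lemma~\ref{gain}, long-lived correlations can only be transmitted through $q$, and each passage through $q$ squares a cosine. The noise ensures that this cosine is less than one to begin with.

\begin{lemma}\label{mix}
There is $\ell_0$, depending only on $J$ and $\nu$, with the following property. If $\ell\ge\ell_0$ is an integer and $\delta(T)\le e^{-c\ell}$, then $|\Delta(t,s)|\le M\ell e^{-c\ell}$ for all $s,t\le T$ with $t-s>\ell^2$.
\end{lemma}

\begin{proof}
For $1\le j\le\ell$, the intervals $D_j=[t-j\ell,t]$ and $D_j'=[s-j\ell,s]$ are disjoint. For an interval $D$, let $\mathcal Z(D)$ be the closure of $\{\int f\,dZ:f\in L^2(D)\}$, and let $\mathcal Y(D)=\bigoplus_iU^i\mathcal Z(D)\subset\mathcal H$. Let $\varrho_j$ be the cosine between $\mathcal Z(D_j)$ and $\mathcal Z(D_j')$. Since the spaces $U^i\mathcal W$ are orthogonal, it is also the cosine between $\mathcal Y(D_j)$ and $\mathcal Y(D_j')$.

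Take unit vectors $z=\int f\,dZ$ and $z'=\int f'\,dZ$, with $f$ supported in $D_j$ and $f'$ in $D_j'$. Put $X=J\int fq$ and $X'=J\int f'q$. Then
\[
\langle z,z'\rangle=\langle X,X'\rangle,\qquad1=2\nu^2\|f\|_2^2+\|X\|^2,\qquad\|X\|\le\frac J2\|f\|_1\le\frac{J\ell}2\|f\|_2 .
\]
It follows that $\|f\|_1\le M\ell$ and $\|X\|^2\le1-1/(M\ell^2)$, and likewise for $f'$ and $X'$. Hence
\begin{equation}\label{gap}
\varrho_j\le\bar\varrho:=1-1/(M\ell^2).
\end{equation}

Let $\hat y(t')$ be $y_*(t')$ with its integrals restricted to $[t'-\ell,t']$. For $\ell_0$ large, Lemma~\ref{gain} applies and gives $\|y(t')-\hat y(t')\|\le Me^{-c\ell}$. Define $\hat q,\hat X,\hat X'$ by using $\hat y$ in place of $y$. As $\phi$ is 1-Lipschitz, $\|X-\hat X\|$ and $\|X'-\hat X'\|$ are at most $M\ell e^{-c\ell}$. For $j<\ell$, the variables $\hat X$ and $\hat X'$ belong to the chaoses of order at least two over $\mathcal Y(D_{j+1})$ and $\mathcal Y(D_{j+1}')$, respectively. Therefore
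\begin{equation}\label{square}
\varrho_j\le\varrho_{j+1}^2+\kappa,\qquad\kappa=M\ell e^{-c\ell}.
\end{equation}

For large $\ell$ we have $\varrho^2+\kappa\le\varrho^{3/2}$ on $[\sqrt\kappa,\bar\varrho]$. Indeed, $\varrho^{3/2}-\varrho^2$ is unimodal and exceeds $\kappa$ at both endpoints. Together with $2\kappa\le\sqrt\kappa$, this gives $\varrho_j\le\max(\sqrt\kappa,\varrho_{j+1}^{3/2})$. Starting from Eq~\eqref{gap} at $j=\ell$, we obtain for large $\ell$
\[
\varrho_2\le\max\big(\sqrt\kappa,\ \bar\varrho^{\,(3/2)^{\ell-2}}\big)=\sqrt\kappa,
\]
and so $\varrho_1\le2\kappa$. The claim follows because $\hat y(t)\in\mathcal Y(D_1)$ and $\hat y(s)\in\mathcal Y(D_1')$.
\end{proof}

\paragraph{Proof of Theorem~\ref{avg}.}
Assume the hypotheses of Lemma~\ref{mix}, and write $[f]=e^{-c\ell}\|f\|_1+\|f\|_2$. Let $f$ be supported in $(-\infty,T]$. We split the double integral for $\|\int fq\|^2$ at lag $\ell^2$. Eq~\eqref{qq} and Lemma~\ref{mix} bound the long lags by $M\ell^2e^{-2c\ell}\|f\|_1^2$ and the short lags by $\ell^2\|f\|_2^2/2$. Hence both $\|\int fq\|$ and $\|\int f\,dZ\|$ are at most $M\ell[f]$.

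Now let $f\ge0$ be supported in $[0,T]$. By Eq~\eqref{duh},
\[
\int fay_*=\sum_jU^j\int f_j\,dZ,\qquad f_j(s)=\int_s^Tf(t)a(t)e^{-(t-s)}\frac{A(t,s)^j}{j!}\,dt\ \ge0 .
\]
By Lemma~\ref{gain}, $\sum_jf_j(s)\le M\int_s^Tf(t)e^{-c(t-s)}dt$. For $m=1,2$ this gives $\sum_j\|f_j\|_m^2\le\|\sum_jf_j\|_m^2\le M\|f\|_m^2$. By orthogonality, $\|\int fay_*\|\le M\ell[f]$. The terms $a(y-y_*)$ and $\epsilon$ contribute at most $Me^{-c\ell}\|f\|_1$. Altogether,
\begin{equation}\label{time}
\Big\|\int f\tilde\phi\Big\|\le M\ell\big(e^{-c\ell}\|f\|_1+\|f\|_2\big).
\end{equation}

The function $\delta$ is continuous and $\delta(0)=0$. Let $T_\ell\le\infty$ be the first time at which $\delta=e^{-c\ell}$. If $T_\ell$ is finite, we integrate Eq~\eqref{rate} over $[T_{\ell+1},T_\ell]$, and apply Eq~\eqref{time} with $f(t)=\tau^{-1}e^{-(T_\ell-t)/\tau}$ on that interval:
\[
e^{-c\ell}\le e^{-c(\ell+1)}+gM\ell\Big(e^{-c\ell}\,\frac{T_\ell-T_{\ell+1}}\tau+\tau^{-1/2}\Big).
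\]
For each fixed $\ell\ge\ell_0$ and all large $\tau$, either $T_\ell=\infty$ or $(T_\ell-T_{\ell+1})/\tau\ge(1-e^{-c})/(2gM\ell)$. We sum over an arbitrarily long finite range of indices starting at $\ell$. The harmonic series diverges, so $T_\ell/\tau\to\infty$ for every $\ell\ge\ell_0$. Thus $\delta(S\tau)\to0$, which is the first claim. The second follows from Lemma~\ref{mix} and $|\Cov(x(t),x(s))-\Delta(t,s)|\le M\delta+\delta^2$. \qed

\subsection*{Growth and extinction of fluctuations}

We now fix $S$ and work on $[0,S\tau]$, with $\tau$ large. The symbol $o(1)$ denotes quantities that tend to zero as $\tau\to\infty$, uniformly in time, with the other parameters fixed. In particular $\delta:=\delta(S\tau)=o(1)$. Since $\sigma\ge\nu$, such errors are also small relative to $\sigma$.

\paragraph{A lower bound on the variance.}
Call a function $\alpha$ \emph{admissible} on an interval if $0\le\alpha\le a$ there, and if $K^\circ(t,s)\ge\alpha(t)\alpha(s)\Delta(t,s)$ for all $t,s$ in the interval with $\Delta(t,s)\ge0$.

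\begin{lemma}\label{var}
If $\alpha$ is admissible on $[t_0,t]$, then
\begin{align}
\sigma(t)&\ge(1-o(1))\,\sigma(t_0)\,e^{-(t-t_0)}\,\Psi\Big(J\int_{t_0}^t\alpha\Big)^{1/2},\label{master}\\
\int_{t_0}^te^{-(t-s)}\alpha(s)\sigma(s)\,ds&\le(1+o(1))\,\frac{\pi}{\sqrt2\,J}\,\sigma(t).\label{integ}
\end{align}
The errors are uniform in $\alpha$, $t_0$ and $t$.
\end{lemma}

\begin{proof}
Define the positive Volterra operator
\[
(V_\alpha H)(t,s)=J^2\int_{t_0}^t\!\!\int_{t_0}^se^{-(t-t')-(s-s')}\alpha(t')\alpha(s')H(t',s')\,ds'dt' .
\]
We have $(V_a^j1)(t,s)=m_j(t)m_j(s)$, where $m_j\ge0$ and $\sum_jm_j(t)=1+J\int_{t_0}^ta(s)e^{A(t,s)-(t-s)}ds$. By Lemma~\ref{gain}, $\sum_jV_\alpha^j1\le M$ whenever $0\le\alpha\le a$.

We first show that negative correlations are negligible. If $\Delta(t,s)\ge0$, Price's formula gives $K^\circ(t,s)\ge0$. Otherwise we use $K^\circ(t,s)=a(t)a(s)\Delta(t,s)+\langle q(t),q(s)\rangle$ and Eq~\eqref{qq}. Let $\omega(T)$ be the maximum of $\Delta^-$ on $[0,T]^2$. On that square, Eq~\eqref{Delta} gives $\Delta^-\le V_a\Delta^-+M(\omega(T)^2+\delta)$, where $V_a$ is taken with $t_0=0$. Iterating yields $\omega\le M(\omega^2+\delta)$. As $\omega$ is continuous, $\omega(0)=0$ and $\delta=o(1)$, we conclude that $\omega\le2M\delta$. Thus $\Delta\ge-o(1)$ and $K\ge-o(1)$ everywhere.

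It follows that $K\ge(\alpha\otimes\alpha)\Delta-o(1)$ on $[t_0,t]^2$. Splitting both integrals of Eq~\eqref{Delta} at $t_0$, we find on that square
\[
\Delta\ge H_0+V_\alpha\Delta-o(1),\qquad H_0(t',s')=\sigma(t_0)^2e^{-(t'-t_0)-(s'-t_0)} .
\]
Iteration gives $\sigma(t)^2\ge\sum_j(V_\alpha^jH_0)(t,t)-o(1)$. The sum equals $\sigma(t_0)^2e^{-2(t-t_0)}\Psi(J\int_{t_0}^t\alpha)$, which proves Eq~\eqref{master}.

For Eq~\eqref{integ}, apply Eq~\eqref{master} on each $[s,t]$ and change variable to $A=J\int_s^t\alpha$. By Eq~\eqref{Psi}, the integral is at most $(1+o(1))\sigma(t)J^{-1}\int_0^\infty(1+A^2/2)^{-1}dA$, and the last integral equals $\pi/\sqrt2$.
\end{proof}

\paragraph{The effect of recurrent inhibition.}
Inhibition lowers the mean current by at most a fixed multiple of its standard deviation.

\begin{lemma}\label{inh}
For large $\tau$, $\mu\ge-b^--(3\chi+1)\sigma$ on $[0,S\tau]$.
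\end{lemma}

\begin{proof}
We claim that $\alpha=\sqrt{2/\pi}\,r^\circ/\sigma$ is admissible on any interval where $\mu\le0$. Writing $\phi(x)=\int_0^1\mathbf 1\{x>l\}\,dl$ gives
\[
r^\circ=\int_0^1\Phi\Big(\frac{\mu-l}\sigma\Big)dl,\qquad\sigma a=\int_0^1\Phi'\Big(\frac{\mu-l}\sigma\Big)dl .
\]
The Mills ratio bound $\Phi(u)\le\sqrt{\pi/2}\,\Phi'(u)$ for $u\le0$ shows that $\alpha\le a$.

Next let $z,z'$ be standard Gaussian variables with correlation $\rho\ge0$. The probability that either one exceeds a given level, conditioned on the other, is a nondecreasing function of the other. Hence the ratio
\[
\frac{\Prob(z>l,\,z'>l')}{\Prob(z>l)\,\Prob(z'>l')}
\]
is nondecreasing in $l$ and in $l'$. For $l,l'\ge0$ it is at least its value at the origin, $1+\frac2\pi\arcsin\rho\ge1+\frac2\pi\rho$. Integrating over the levels gives $K^\circ(t,s)\ge\frac2\pi\rho\,r^\circ(t)r^\circ(s)$, with $\rho=\Delta(t,s)/(\sigma(t)\sigma(s))$. This proves the claim.

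Suppose that $\mu(t)<0$. Since $\mu(0)>0$, there is a last zero $t_0$ of $\mu$ before $t$. We integrate $\dot\mu\ge-\mu+b-kr$ from $t_0$, using $|\dot b|\le g/\tau$, $r\le\sqrt{\pi/2}\,\alpha\sigma+\delta$ and Eq~\eqref{integ}:
\[
\mu(t)\ge-b^-(t)-\tfrac12\pi^{3/2}\chi\,\sigma(t)-o(1).
\]
The lemma follows because $\pi^{3/2}/2<3$.
\end{proof}

\paragraph{Amplification near threshold.}
Set $\zeta=(1-\Je^+)/2\in(0,1/2]$.

\begin{lemma}\label{amp}
Assume condition \eqref{cond}. There are $\sigma_1,c_1\in(0,1)$, $\theta_1\in(0,c_1)$ and $c_2>0$, depending only on $J$ and $\Je$, such that the following holds for large $\tau$. If $\sigma\le\sigma_1$ and $-\theta_1\sigma(t_0)\le b\le\zeta/2$ throughout $[t_0,t]$, then
\begin{equation}\label{grow}
\sigma(t)\ge c_1\,\sigma(t_0)\,e^{c_2(t-t_0)} .
\end{equation}
\end{lemma}

\begin{proof}
By condition \eqref{cond} we can choose $\lambda,\theta\in(0,1)$ with
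\[
\Lambda:=J\lambda\,\Phi\big(-\sqrt\pi\chi/\lambda^2-2\theta\big)>1 .
\]
Put $u_0=3\chi+2$, and choose $\sigma_1\in(0,1)$ so that $2\Phi(-\zeta/\sigma_1)\le(1-\lambda)\Phi(-u_0)^2$. We first prove Eq~\eqref{grow} assuming that $\sigma\le\sigma_1$ and $-\theta\sigma\le b\le\zeta/2$ throughout $[t_0,t]$.

Let $u=\mu/\sigma$. Lemma~\ref{inh} gives $u\ge-u_0$, and Eq~\eqref{slave} gives $\mu\le1-\zeta$. The probability that $\mu+y\ge1$ is therefore at most $\Phi(-\zeta/\sigma_1)$, and so $a\ge\lambda\Phi(u)$. Consider two nonnegatively correlated Gaussian variables with the laws of $\mu+y$ at times $s$ and $s'$. They are both positive with probability at least $\Phi(u(s))\Phi(u(s'))$. By the choice of $\sigma_1$, they both lie in $(0,1)$ with probability at least $\lambda\Phi(u(s))\Phi(u(s'))$. Price's formula now shows that $\alpha=\lambda\Phi(u)$ is admissible.

The mean excess of a standard Gaussian variable over a nonnegative level is at most $\sqrt{2/\pi}$. Hence $r^\circ\le\sqrt{2/\pi}\,\sigma\alpha/\lambda$ whenever $\mu\le0$. Suppose that $\mu(s)<0$ for some $s\in[t_0,t]$. Integrate $\dot\mu\ge-\mu+b-kr$ from the last zero of $\mu$ in $[t_0,s]$, or from $t_0$ if there is none. By Eq~\eqref{integ},
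\[
\mu(s)\ge-u_0\sigma(t_0)e^{-(s-t_0)}-\theta\sigma(s)-\frac{\sqrt\pi\chi}{\lambda^2}\,\sigma(s)-o(1).
\]
By Eq~\eqref{master}, the first term on the right has absolute value at most
\[
\frac{u_0\,\sigma(s)}{\lambda\,\Psi\big(J\lambda\Phi(-u_0)(s-t_0)\big)^{1/2}} .
\]
This is less than $\theta\sigma(s)/2$ once $s-t_0$ exceeds a delay $t_d$ that depends only on $J$ and $\Je$. After this delay $u\ge-\sqrt\pi\chi/\lambda^2-2\theta$, that is, $J\alpha\ge\Lambda$. Eq~\eqref{master} then gives
\[
\sigma(t)\ge\lambda\,\sigma(t_0)\,e^{-(t-t_0)}\,\Psi\big(\Lambda(t-t_0-t_d)^+\big)^{1/2}.
\]
With Eq~\eqref{Psi}, this yields Eq~\eqref{grow} for $c_2=(\Lambda-1)/2$ and some $c_1\in(0,1)$.

Finally take $\theta_1=c_1\theta/2$. Under the hypotheses of the lemma, $b\ge-\theta\sigma$ holds as long as $\sigma\ge c_1\sigma(t_0)/2$. Eq~\eqref{grow} prevents $\sigma$ from reaching that level, so the estimate holds on the whole interval.
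\end{proof}

\paragraph{Extinction below threshold.}
Condition \eqref{cond} implies $J>2$.

\begin{lemma}\label{ext}
Let $J>2$ and let $\tau$ be large. At any time when $p\ge\nu^2/J^2$ and $b\le-6Jp^{1/4}$, we have $\dot p\le-p/2$.
\end{lemma}

\begin{proof}
Since $p\le1$, Eq~\eqref{slave} gives $\mu\le b+p+o(1)\le-3Jp^{1/4}$. Eq~\eqref{sig} gives $\sigma^2\le2J^2p$. Hence $r^\circ\le\Prob(y>|\mu|)\le3\sigma^4/\mu^4\le4p/27$, and $r\le r^\circ+\delta\le p/2$.
\end{proof}

\subsection*{The burst cycle}

We now prove Theorem~\ref{burst}.

\paragraph{Choice of constants.}
Set
\[
\beta=\theta_1\sigma_1,\qquad p_0=\Big(\frac\beta{12J}\Big)^4 .
\]
Choose $g_0$ so that every $g\ge g_0$ satisfies
\[
x_0<1,\qquad b(0)=(1-\Je)x_0\le\zeta/4,\qquad gp_0\ge2(I+7J).
\]
Given $g$ and $\varepsilon$, put $h=6\sqrt{J\nu}$ and $\varepsilon_1=2h/(\theta_1\zeta)$. We take $\nu$ small enough that
\[
\nu\le\frac{c_1\sigma_1}2,\qquad\sqrt2\,\nu<h<\frac\beta4,\qquad\frac{\nu^2}{J^2}<\varepsilon_1\le\min\Big(\varepsilon,\sigma_1,\frac I{2g}\Big).
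\]
The upper bounds on durations obtained below do not depend on $S$. We may therefore choose $S$ so that $n$ cycles fit in $[0,S\tau]$. We will use the variable $\hat b=b+gp/\tau=b+o(1)$, which by Eqs~\eqref{pdef} and \eqref{means} satisfies
\begin{equation}\label{bhat}
\tau\,\frac{d\hat b}{dt}=I-b-gp .
\end{equation}

\paragraph{Ignition.}
Call $t_0$ an \emph{ignition time} if $\sigma(t_0)\le\sigma_1$ and $-\theta_1\sigma(t_0)/2\le b(t_0)\le\zeta/4$. Time zero is one. On bounded intervals $b$ changes by $o(1)$, so Lemma~\ref{amp} applies after an ignition time. It shows that $\sigma$ reaches $\sigma_1$ at a time $t_1\le t_0+c_2^{-1}\log(\sigma_1/(c_1\nu))$. At that time,
\[
-\beta/2-o(1)\le b(t_1)\le\zeta/4+o(1).
\]

\paragraph{Burst.}
Whenever $\sigma\ge c_1\sigma_1$, Eq~\eqref{sig} gives $p\ge3c_1^2\sigma_1^2/(4J^2)>p_0$. In particular $p(t_1)>p_0$. Let $t_2$ be the first later time at which $p=p_0$, and let $\mathcal A=[t_1,t_2]$.

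Before $t_2$ we have $b>-7J$. Indeed, a passage from $-6J$ to $-7J$ takes a time of at least $J\tau/g$, during which Lemma~\ref{ext} would bring $p$ down to $p_0$. Eq~\eqref{bhat} therefore gives $\tau\,d\hat b/dt\le-gp_0/2$ before $t_2$. It follows that $t_2$ is reached, and that $b\le\zeta/2$ on $\mathcal A$.

As long as $b\ge-\beta$, we can apply Lemma~\ref{amp} from the start of each excursion of $\sigma$ below $\sigma_1$. This gives $\sigma\ge c_1\sigma_1$, and so $p>p_0$. Thus $b$ must reach $-\beta$ before $t_2$. Combining these facts with $|\dot b|\le g/\tau$, we obtain
\begin{equation}\label{dA}
\frac\beta3\,\frac\tau g\le|\mathcal A|\le\frac{2(7J+1)}{p_0}\,\frac\tau g,\qquad-7J\le b(t_2)\le-\beta+o(1).
\end{equation}

\paragraph{Collapse.}
We have $6Jp_0^{1/4}=\beta/2$, and $b\le-\beta/2$ on any bounded interval after $t_2$. By Lemma~\ref{ext}, $p$ decreases and reaches $\nu^2/J^2$ at a time $t_3\le t_2+2\log(p_0J^2/\nu^2)$. Moreover $b(t_3)=b(t_2)+o(1)<-h$.

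\paragraph{Silence.}
Let $t_4$ be the first time after $t_3$ at which $b=-\theta_1\sigma/2$, and let $\mathcal S=[t_3,t_4]$. Note that $h=6J(\nu^2/J^2)^{1/4}$. Until $b$ first reaches $-h$, Lemma~\ref{ext} therefore keeps $p\le\nu^2/J^2$. During that stage $\sigma\le\sqrt2\nu<h$, so $b<-\theta_1\sigma/2$ and $t_4$ has not occurred.

Afterwards, as long as $b\ge-h$ and $t\le t_4$, we have $\sigma\le2h/\theta_1=\zeta\varepsilon_1$. Since $b<0$, Eq~\eqref{slave} gives
\[
r\le\mu^++\sigma+\delta\le(1-2\zeta)p+\zeta\varepsilon_1+o(1).
\]
Hence $p$ and $r$ stay below $\varepsilon_1$, and $\tau\dot b=I-b-gr\ge I/2$. So $b$ increases, and cannot return below $-h$ before $t_4$.

We have shown that $p\le\varepsilon_1\le\varepsilon$ and $b<0$ throughout $\mathcal S$. Eq~\eqref{bhat} shows that $\hat b$ increases there, with $I/2\le\tau\,d\hat b/dt\le I+7J+1$. It starts in $[-7J-o(1),-\beta+o(1)]$ and ends in $[-h,o(1)]$. Thus $t_4$ is reached, and
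\begin{equation}\label{dS}
\frac{\beta}{2(I+7J+1)}\,\tau\le|\mathcal S|\le\frac{2(7J+1)}I\,\tau .
\end{equation}

At $t_4$ we have $\sigma\le\varepsilon_1\le\sigma_1$ and $b=-\theta_1\sigma/2$. This is again an ignition time, so the argument can be repeated $n$ times. Eqs~\eqref{dA} and \eqref{dS} provide $c_-$ and $c_+$. The gaps are the ignitions and collapses, whose durations were bounded independently of $\tau$ and $n$. \qed

\medskip
Dividing Eq~\eqref{bhat} by $I-\hat b$ and integrating over $\mathcal S$ also gives $|\mathcal S|/\tau=\log(1+B/I)+O(\sqrt\nu)+o(1)$ at fixed $g$, where $B=-b(t_2)$. This is the duration quoted in \textit{Results}.

\subsection*{Absence of silences}

We finally prove Theorem~\ref{none}, in which $\Je=-k$.

\paragraph{A positive drive prevents silence.}
Suppose that $b\ge b_*$ on $[0,T]$, for some $b_*\in(0,1]$. In both models, $m=\mu+kp$ satisfies $\dot m=-m+b$ and $m(0)=b(0)$. Hence $\mu\ge b_*-kp$. A Gaussian variable exceeds its mean with probability $1/2$, so
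\[
r\ge\tfrac12\phi(\mu)-\delta\ge\tfrac12(b_*-kp)-\delta .
\]
Here $\delta=\delta(T)$ in the rate-driven model. In the linearized model $x$ is exactly Gaussian, and we take $\delta=0$. Since $p(0)=b(0)/(1+k)$, Eq~\eqref{pdef} gives
\begin{equation}\label{floor}
p\ge\frac{b_*-2\delta}{2+k}\qquad\text{on }[0,T].
\end{equation}

\paragraph{Linearized adaptation.}
The means $\mu$ and $\E w$ obey a linear system that starts at the fixed point and is forced by $-k(r-x_0)\le kx_0$. The filter from this forcing to $\E w-x_0$ has Laplace transform $1/((1+z)(1+\tau z)+g)$. When $(\tau-1)^2\ge4g\tau$, both poles are real and negative. The filter is then a convolution of two decaying exponentials, so it is nonnegative, with integral $1/(1+g)$. Hence
\[
\E w\le x_0+\frac{kx_0}{1+g}=\frac I{1+g},\qquad b\ge\frac I{1+g}.
\]
Eq~\eqref{floor} gives part (a).

\paragraph{Rate-driven adaptation at moderate coupling.}
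The standard deviation of $y^+$ is $\sigma/J_*$. For $\mu\le0$, the variable $\phi(\mu+y)$ is a 1-Lipschitz function of $y^+$. For $\mu>0$ it differs from $\phi(y)$ by at most $\mu$. Therefore $\|\tilde\phi\|\le\sigma/J_*+\mu^++\delta$, and $\mu^+\le b^++o(1)$ by Eq~\eqref{slave}.

The function $\bar\sigma(t)=\nu+J\int_0^te^{-(t-s)}\|\tilde\phi(s)\|\,ds$ is at least $\sigma(t)$, and satisfies
\[
\frac{d\bar\sigma}{dt}\le-\Big(1-\frac J{J_*}\Big)\bar\sigma+\nu+Jb^++o(1).
\]
Since $J<J_*$ and $|\dot b|\le g/\tau$, this gives $\sigma\le(\nu+Jb^+)/(1-J/J_*)+o(1)$. For large $\tau$ we obtain $r\le\mu^++\sigma+\delta\le R(\nu+b^+)$, where $R$ depends only on $J$. Set
\[
\nu_1=\frac I{3gR},\qquad b_*=\min\Big(1,\ b(0),\ \frac I{3(1+gR)}\Big).
\]
If $\nu\le\nu_1$, Eq~\eqref{means} gives $\tau\dot b\ge I/3$ whenever $b=b_*$. Thus $b\ge b_*$ on $[0,S\tau]$, and Eq~\eqref{floor} gives part (b) with $p_1=b_*/(4+2k)$. \qed

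\begin{thebibliography}{99}

\bibitem{BO} Beiran M, Ostojic S. Contrasting the effects of adaptation and synaptic filtering on the timescales of dynamics in recurrent networks. PLoS Computational Biology. 2019;15(3):e1006893. arXiv:1812.06919.

\bibitem{SCS} Sompolinsky H, Crisanti A, Sommers HJ. Chaos in random neural networks. Physical Review Letters. 1988;61(3):259--262.

\bibitem{MO} Mastrogiuseppe F, Ostojic S. Intrinsically-generated fluctuating activity in excitatory-inhibitory networks. PLoS Computational Biology. 2017;13(4):e1005498.

\bibitem{MGS} Muscinelli SP, Gerstner W, Schwalger T. How single neuron properties shape chaotic dynamics and signal transmission in random neural networks. PLoS Computational Biology. 2019;15(6):e1007122. arXiv:1812.06925.

\bibitem{BH} Benda J, Herz AVM. A universal model for spike-frequency adaptation. Neural Computation. 2003;15(11):2523--2564.

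\bibitem{vVH} van Vreeswijk C, Hansel D. Patterns of synchrony in neural networks with spike adaptation. Neural Computation. 2001;13(5):959--992.

\bibitem{Gigante} Gigante G, Mattia M, Del Giudice P. Diverse population-bursting modes of adapting spiking neurons. Physical Review Letters. 2007;98:148101.

\bibitem{Kriener} Kriener B, Enger H, Tetzlaff T, Plesser HE, Gewaltig MO, Einevoll GT. Dynamics of self-sustained asynchronous-irregular activity in random networks of spiking neurons with strong synapses. Frontiers in Computational Neuroscience. 2014;8:136.

\bibitem{TB} Tartaglia EM, Brunel N. Bistability and up/down state alternations in inhibition-dominated randomly connected networks of LIF neurons. Scientific Reports. 2017;7:11916.

\bibitem{Pazo} Paz\'o D. Discontinuous transition to chaos in a canonical random neural network. 2024. arXiv:2405.14607.

\bibitem{Price} Price R. A useful theorem for nonlinear devices having Gaussian inputs. IRE Transactions on Information Theory. 1958;4(2):69--72.

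\bibitem{Janson} Janson S. Gaussian Hilbert Spaces. Cambridge University Press; 1997.

\bibitem{KR} Kolmogorov AN, Rozanov YA. On strong mixing conditions for stationary Gaussian processes. Theory of Probability and Its Applications. 1960;5(2):204--208.

\bibitem{CM} Chalker JT, Mehlig B. Eigenvector statistics in non-Hermitian random matrix ensembles. Physical Review Letters. 1998;81:3367--3370.

\bibitem{Datko} Datko R. Uniform asymptotic stability of evolutionary processes in a Banach space. SIAM Journal on Mathematical Analysis. 1972;3(3):428--445.

\end{thebibliography}

\end{document}
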